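\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\D{\mathbf{D}} \def\E{\mathbf{E}}
\def\F{\mathbf{F}} \def\G{\mathbf{G}} \def\bH{\mathbf{H}} \def\I{\mathbf{I}}
\def\J{\mathbf{J}} \def\K{\mathbf{K}} \def\bP{\mathbf{P}} \def\Q{\mathbf{Q}}
\def\R{\mathbf{R}} \def\bS{\mathbf{S}} \def\U{\mathbf{U}} \def\V{\mathbf{V}}
\def\W{\mathbf{W}} \def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}}
\def\bPi{\boldsymbol{\Pi}} \def\bOm{\boldsymbol{\Omega}}
\def\Xh{\widehat{\X}} \def\Xt{\widetilde{\X}} \def\Ht{\widetilde{\bH}}
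\def\Qt{\widetilde{\Q}} \def\Et{\widetilde{\E}}
\def\e{\bm{e}} \def\bv{\bm{v}} \def\w{\bm{w}}
\def\EE{\mathbb{E}} \def\RR{\mathbb{R}} \def\TT{\mathcal{T}}
\def\Err{\mathrm{Err}}

\begin{document}

\title{Recovering Time-varying Pairwise Comparison Matrices by Active Sampling, without Incoherence or a Drift Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-transitive preferences among $N$ items can be described by a skew-symmetric matrix built from two latent $N\times r$ factors. Existing guarantees for recovering such a matrix as it changes over time assume an exact model, incoherence and random drift, and they concern the global minimizer of a non-convex program. We remove these requirements when the learner may choose which pairs to compare and knows bounds on the spectral norm and the noise. We give a streaming algorithm that makes $O(rN/\varepsilon)$ comparisons per round, in time linear in $N$. On every bounded sequence of comparison matrices, its expected total squared error is at most $1+\varepsilon$ times that of the best fit in hindsight, plus a noise term and a one-time charge for each latent feature. In this fit, one factor may change arbitrarily in every round, and the other pays the charge whenever it acquires a new feature. Lower bounds show that the noise term has the optimal order, as does the budget $rN/\varepsilon$ when it is below a constant times $\sqrt{rN^3}$. For constant $\varepsilon$ and noiseless data, the charge is optimal up to a logarithm of the horizon. If the choice of pairs ignores earlier rounds, order $N^2$ comparisons per round are needed.
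\end{abstract}

\section{Introduction}

A pairwise comparison matrix $\X\in\RR^{N\times N}$ records in its entry $X_{ij}=-X_{ji}$ how strongly item $i$ is preferred to item $j$. Rank aggregation methods typically fit score differences $X_{ij}=s_i-s_j$~\cite{gleich}, which rules out preference cycles. The model $\X=\bS\Q^\top-\Q\bS^\top$ with $\bS,\Q\in\RR^{N\times r}$ allows cycles while keeping the rank low~\cite{yang}; see also~\cite{blade,skewfactor}. Since only a small fraction of the pairs can usually be compared, the basic task is to infer the others.

Li and Wakin~\cite{liwakin} asked how to do this from streaming data when preferences change over time. Building on Xu and Davenport~\cite{xu}, they proposed the model
\begin{equation}
\X^t=\bS^t\Q^\top-\Q{\bS^t}^\top,\qquad t=1,\dots,T,
\label{eq:model}
\end{equation}
and analyzed a weighted least-squares estimator under uniform sampling. Their analysis takes $\bS^t$ to be a Gaussian random walk of known speed and every $\X^t$ to be incoherent. Among the questions they left open are how to let $\Q$ change, how to guarantee that the estimate can be computed, and what happens when the drift model is wrong or its speed is unknown.

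Other work does not resolve these questions for general comparison matrices. Dynamic matrix recovery has been developed for smoothly varying matrices~\cite{dmr}, and Elo ratings are known to track transitive preferences~\cite{zanetti}. One could complete each $\X^t$ separately, but even near-optimal static methods need a number of samples proportional to the coherence~\cite{cai}. Adaptive sampling methods still require an incoherent column space~\cite{ks,balcan} or knowledge of the leverage scores~\cite{anylowrank}. Relative-error approximation from $O(rN/\varepsilon)$ entries is possible for positive semidefinite matrices~\cite{musco,bakshi}, but not for a single skew-symmetric matrix, whose energy may sit on one unknown pair. Such concentration is natural here, since a cycle may involve only a few items. Reusing rows and columns along a matrix sequence is studied in~\cite{park}, where error control relies on sketches of the whole matrix. Finally, even with all entries available, deciding whether a sequence has the form~\eqref{eq:model} for a given $r$ is NP-hard: it is the maximum isotropic space problem of~\cite[Corollary~4]{bei}.

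{\bf Contribution.} We show that when the learner chooses its comparisons, the persistence of $\Q$ over time can replace incoherence. Our algorithm makes at most $M$ comparisons in every round, where $M$ is of order $rN/\varepsilon$, and it is given bounds on the size of the matrices and of the noise. Up to additive terms for noise and for learning each feature, its expected total error is within a factor $1+\varepsilon$ of the best fit of the model (Theorem~\ref{thm:main}). The matrices need not have low rank, $\bS^t$ is unrestricted, and $\Q$ may change at unknown times. To our knowledge this is the first relative-error guarantee for~\eqref{eq:model} from $o(N^2)$ entries per round without an incoherence or spikiness condition. We also prove lower bounds for the budget and for each of the three terms (Theorem~\ref{thm:lower}). Over long horizons they determine the minimax error of~\eqref{eq:model} under arbitrary drift, up to a logarithm in the start-up cost.

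{\bf Organization.} Section~\ref{sec:prob} describes the problem and the algorithm. Section~\ref{sec:err} states the guarantees and lower bounds, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

{\bf Notation.} Vectors and matrices are bold, $\e_i$ is the $i$-th coordinate vector, and $\R_{i:}$ is the $i$-th row of $\R$. We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Frobenius, spectral and entrywise maximum norms, $\preceq$ for the semidefinite order, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Projectors are orthogonal. The letters $C,c$ denote positive absolute constants whose values may change; constants with subscripts are fixed.

\section{Problem Formulation}
\label{sec:prob}

In round $t=1,\dots,T$ there is an unknown skew-symmetric matrix $\X^t\in\RR^{N\times N}$. It may be random and may depend on earlier rounds, but it is fixed before the learner's random choices in round $t$. The learner selects at most $M$ pairs $(i,j)$, observes $X^t_{ij}+z$ for each, and reports an estimate $\Xh^t$. Given the past, $\X^t$ and the selected pairs, the noise variables are independent and satisfy
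\begin{equation}
\EE z=0,\qquad \EE z^2\le\sigma^2,\qquad \EE z^4\le 3\sigma^4 .
\label{eq:noise}
\end{equation}
This includes Gaussian noise. With $\sigma=1$ it also includes win/loss outcomes in $\{\pm1\}$ with mean $X^t_{ij}$. We measure performance by
\[
\Err_T\triangleq\sum_{t=1}^T\EE\|\Xh^t-\X^t\|_F^2 .
\]

We use the model~\eqref{eq:model} only as a benchmark. For $\Q\in\RR^{N\times r}$ with orthonormal columns, let
\[
\dist(\X,\Q)\triangleq\min_{\bS}\|\X-(\bS\Q^\top-\Q\bS^\top)\|_F=\|(\I-\Q\Q^\top)\X(\I-\Q\Q^\top)\|_F .
\]
The minimum is attained at $\bS=(\I-\frac12\Q\Q^\top)\X\Q$. Orthonormality is no restriction, since only the column space of $\Q$ matters.

\begin{Definition}
The {\em feature count} of a sequence $\Q^1,\dots,\Q^T\in\RR^{N\times r}$ with orthonormal columns is
\[
q\triangleq r+\sum_{t=2}^T\left(\rank[\Q^{t-1},\Q^t]-r\right).
\]
\end{Definition}
A constant sequence has $q=r$, and replacing one feature increases $q$ by at most one.

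The algorithm compares a few reference items with all the others and interpolates the remaining entries. Some reference items are selected by the following lemma. It is a randomized form of the dual-set sparsification of~\cite{bss,bdm}; similar randomizations appear in~\cite{chenprice,chkifa}.

\begin{Lemma}\label{lem:anchor}
Let $\bPi\in\RR^{N\times N}$ be a projector of rank $k$, and let $m\ge1$ be an integer with $4k\le m\le N$. From an orthonormal basis of its range one can draw, in $O(Nm^3)$ operations, a matrix $\G$ with at most $m$ non-zero columns such that
\[
\G\bPi=\bPi,\qquad \bPi\G=\G,\qquad \|\G\|^2\le 32N/m,\qquad \EE\,\G^\top\G\preceq 8\I .
\]
\end{Lemma}

The algorithm takes as input the budget $M$, the rank $r$, an accuracy $\varepsilon\in(0,1]$, the noise bound $\sigma$ and a size bound $b>0$. With $c_0$ a small absolute constant, set
\begin{equation}
m=\left\lfloor\frac{M}{4N}\right\rfloor,\qquad \ell=\left\lfloor\frac{m}{4000}\right\rfloor,\qquad
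\eta=c_0\left(\frac{Nb^2}{\varepsilon m}+\frac{\sigma^2N^2}{r}\right)^{-1}.
\label{eq:param}
\end{equation}
The state is a matrix $\W$ with $0\prec\W\preceq\I$ and $\rank(\I-\W)\le\ell$. Directions in which $\W$ is small are those currently believed to be features.

\begin{Definition}\label{def:design}
A {\em design drawn from $\W$} is a triple $(A,\K,\F)$ generated as follows.
\begin{enumerate}
\item Draw $\theta$ uniformly from $(0,1)$. Let $\bPi$ be the spectral projector of $\W$ for the eigenvalues below $\theta$, and let $k\le\ell$ be its rank.
\item Draw $\G$ by Lemma~\ref{lem:anchor} and put $\R=\I-\G$.
\item Draw items $i_1,\dots,i_m$ independently with probabilities $\pi_i=\frac12\Pi_{ii}/k+\frac12\|\R_{i:}\|_2^2/\|\R\|_F^2$, reading $\Pi_{ii}/k$ as $1/N$ if $k=0$. Put
\[
\bOm=\frac1m\sum_{j=1}^m\frac{\e_{i_j}\e_{i_j}^\top}{\pi_{i_j}},\qquad \K=\G+\bPi\bOm\R,\qquad \F=\R^\top\bOm\R .
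\]
\end{enumerate}
The set $A$ consists of $i_1,\dots,i_m$ and the indices of the non-zero columns of $\G$.
\end{Definition}
Note that $|A|\le2m$, that the columns of $\K$ outside $A$ vanish, and that $\F$ is supported on $A\times A$.

\medskip\noindent
{\bf Algorithm 1.} Start from $\W_1=\I$. In round $t$:
\begin{enumerate}
\item {\em Compare.} Draw independent designs $(A,\K,\F)$ and $(A',\K',\F')$ from $\W_t$. Measure the rows of $\X^t$ in $A$ and store them in $\Y$. Separately measure the columns in $A'$ and store them in $\Y'$. This takes at most $4mN\le M$ comparisons.
\item {\em Estimate.} Report as $\Xh^t$ the skew-symmetric part of $\K\Y+(\I-\K)\Y'{\K'}^\top$.
\item {\em Learn.} Put $\bH=\eta\,\Y'\F'{\Y'}^\top$ and $\V=\W_t^{-1}+\bH$.
\item {\em Forget.} Put $\gamma_0=(\tr(\W_t\bH)+\eta\sigma^2N^2)/\ell$ and $\gamma=\gamma_0+\log\lambda_{\ell+1}(\V)$. Obtain $\W_{t+1}$ from $e^{\gamma}\V^{-1}$ by replacing every eigenvalue above $1$ with $1$.
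\end{enumerate}

Only measured entries enter these formulas, and the last step ensures $\rank(\I-\W_{t+1})\le\ell$. With all matrices kept in factored form, a round needs $O(Nm^3)$ operations, including eigendecompositions of order $O(m)$, and memory for $O(M)$ numbers.

The update combines several known ideas. Ignoring noise, the mean of $\bH$ is comparable to $\eta\X^t\W_t{\X^t}^\top$. This is the map iterated in operator scaling~\cite{gurvits} and in~\cite{helton}, and it is a two-sided analogue of reweighted least squares~\cite{mohan}. The forgetting step is a multiplicative version of Frequent Directions~\cite{liberty}. Rounding $\W$ to a random projector follows online principal component analysis~\cite{warmuth}.

\section{Theoretical Recovery Guarantees}
\label{sec:err}

Our main result compares Algorithm~1 with every sequence of feature matrices.

\begin{Theorem}\label{thm:main}
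There are absolute constants $c_0,C_0,C$ with the following property. Let $r\ge1$, $\varepsilon\in(0,1]$ and
\[
C_0\,rN/\varepsilon\le M\le N^2 .
\]
Suppose that the noise satisfies~\eqref{eq:noise}, and that every submatrix formed by at most $M/N$ columns of any $\X^t$ has spectral norm at most $b$. Then, for every $T$ and every deterministic sequence $\Q^1,\dots,\Q^T\in\RR^{N\times r}$ with orthonormal columns and feature count $q$, Algorithm~1 satisfies
\begin{equation}
\Err_T\le(1+\varepsilon)\sum_{t=1}^T\EE\dist(\X^t,\Q^t)^2+C\frac{\sigma^2rN^3}{M}\,T+Cq\left(\frac{b^2N^2}{\varepsilon M}+\frac{\sigma^2N^2}{r}\right)\log(1+T).
\label{eq:main}
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:main}. The size condition holds if $\|\X^t\|\le b$ for all $t$. It also holds with $b=a\sqrt M$ if $\|\X^t\|_\infty\le a$ for all $t$. When the matrices are deterministic, $\Q^t$ may be chosen optimally in hindsight. The algorithm knows neither $T$ nor $q$ nor anything about the drift. It avoids the hardness result of~\cite{bei} by using more than $r$ candidate features.

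Consider first the model~\eqref{eq:model} with $\|\X^t\|_\infty\le a$ and otherwise arbitrary $\bS^t$. Taking $\varepsilon=1$ gives
\begin{equation}
\frac{\Err_T}{T}\le C\frac{\sigma^2rN^3}{M}+C(ra^2+\sigma^2)N^2\,\frac{\log(1+T)}{T}.
\label{eq:special}
\end{equation}
For fast drift, the estimator of~\cite{liwakin} discards the past, and its bound is at least of order $(\sigma^2+a^2)rN^3\log N/M$ in every round. In~\eqref{eq:special} there is no $\log N$, and the dependence on $a$ vanishes as $T$ grows. Thus the past is useful however fast $\bS^t$ moves. The two statements differ in kind: \cite{liwakin} concerns the last round under uniform sampling, whereas~\eqref{eq:special} is a time average under active sampling.

We next state the lower bounds. They apply to all algorithms with at most $M$ comparisons per round, including those that adapt within a round and have unlimited computing power.

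\begin{Theorem}\label{thm:lower}
Let $N\ge2r$, and let the noise be Gaussian with variance $\sigma^2\ge0$. In each of (a)--(c) there are a fixed $\Q\in\RR^{N\times r}$ and a distribution of bounded, independent, identically distributed matrices $\X^t$ such that the claim holds in every round for every algorithm, even one that knows $\Q$.
\begin{enumerate}
\item[(a)] If $M\le rN/6$, then \eqref{eq:model} holds, $\X^t\neq0$, and $\EE\|\Xh^t-\X^t\|_F^2\ge\frac12\EE\|\X^t\|_F^2$.
\item[(b)] For any $M\ge1$, \eqref{eq:model} holds, $\|\X^t\|^2\le\sigma^2rN^3/M$, and $\EE\|\Xh^t-\X^t\|_F^2\ge\sigma^2rN^3/(72M)$.
\item[(c)] If $rN\le M\le\sqrt{rN^3}/24$, then $\EE\|\Xh^t-\X^t\|_F^2\ge\left(1+\frac{rN}{48M}\right)\EE\dist(\X^t,\Q)^2>0$.
\end{enumerate}
Moreover, for every $b>0$ there are random sequences with $\|\X^t\|\le b$ that have the following properties.
\begin{enumerate}
\item[(d)] Let $q\ge1$ be an integer, $M\le N^2/8$ and $T\ge qN^2/(4M)$. Every realization is fitted exactly by a sequence of single features with feature count at most $q$, and it obeys~\eqref{eq:model} if $q\le r$. Every algorithm has $\Err_T\ge qb^2N^2/(16M)$.
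\item[(e)] Every realization obeys~\eqref{eq:model} with one feature and has $\|\X^t\|_F^2=2b^2$. Every algorithm whose choice of pairs does not depend on answers from earlier rounds has $\EE\|\Xh^t-\X^t\|_F^2\ge2b^2\big(1-M/\binom N2\big)$ in every round.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. Parts (a) and (c) show that the budget $rN/\varepsilon$ has the right order in the stated range, and (b) does the same for the noise term. Part (d) matches the charge $b^2N^2/M$ per feature. Part (e) shows that uniform sampling cannot give a result like Theorem~\ref{thm:main}, and neither can an adaptive method that treats each round separately. Combining the two theorems gives the minimax error.

\begin{Corollary}\label{cor:minimax}
Let $C_0rN\le M\le N^2/8$, $T\ge N\log N$ and $b^2\ge\sigma^2rN^3/M$, with Gaussian noise of variance $\sigma^2$. Over all sequences~\eqref{eq:model} with $\|\X^t\|\le b$, the minimax value $\Err_T^\star$ of $\Err_T$ satisfies
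\[
c\,\frac{rN^2}{M}\left(\sigma^2NT+b^2\right)\le\Err^\star_T\le C\,\frac{rN^2}{M}\left(\sigma^2NT+b^2\log(1+T)\right).
\]
\end{Corollary}

Theorem~\ref{thm:main} also applies when both factors change in every round.

\begin{Corollary}\label{cor:both}
Let $\X^t=\bS^t{\Q^t}^\top-\Q^t{\bS^t}^\top$ be a deterministic sequence with $\|\X^t\|\le b$, where $\Q^t\in\RR^{N\times r}$ has orthonormal columns. Put
\[
L=\sum_{t=2}^T\|\Q^t{\Q^t}^\top-\Q^{t-1}{\Q^{t-1}}^\top\|_F,\qquad \tau=\left(\frac{rb^2N^2}{M}+\sigma^2N^2\right)\log(1+T).
\]
If $C_0rN\le M\le N^2$, then Algorithm~1 with $\varepsilon=1$ satisfies
\[
\Err_T\le C\left(\frac{\sigma^2rN^3}{M}\,T+\tau+(b^2T)^{1/3}(\tau L)^{2/3}\right).
\]
\end{Corollary}

Hence the average error reaches the optimal order of the noise whenever $L=o(T/\log T)$, with no knowledge of $L$ and no condition on the motion of $\bS^t$. Finally, when the whole matrix drifts slowly, one step of the algorithm can be spread over $h$ rounds. This pools data over time, as in~\cite{liwakin}, and it allows $M$ to be as small as a constant times $r$.

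\begin{Corollary}\label{cor:slow}
Let $\X^t$ obey~\eqref{eq:model} with a deterministic $\Q$, independently of the learner and of the Gaussian noise. Suppose that $\|\X^t\|_\infty\le a$ for a known $a$ and that $\EE\|\X^t-\X^s\|_F^2\le v|t-s|$ for all $s,t$. For every integer $h\le N$ with $2C_0rN\le Mh\le N^2$, a variant of Algorithm~1 with at most $M$ comparisons per round satisfies
\[
\limsup_{T\to\infty}\frac{\Err_T}{T}\le C\left(vh+\frac{\sigma^2rN^3}{Mh}\right).
\]
\end{Corollary}

The corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusions}
\label{sec:conc}

We have shown that a bounded sequence of non-transitive comparison matrices can be recovered from $O(rN/\varepsilon)$ actively chosen comparisons per round, nearly as well as the best latent feature model fits it. The guarantee is for the expected total error, and it needs no incoherence, condition number or model of the drift. Coherence, which makes a single matrix unrecoverable, costs only a one-time charge per feature when the features persist.

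Several questions remain. We do not know whether the factors $\log(1+T)$ and $1/\varepsilon$ in that charge are needed. Our constants are large, and we have not tested the algorithm numerically. It would also be useful to remove the need to know $b$ and $\sigma$, and to choose the window in Corollary~\ref{cor:slow} from the data.

\begin{thebibliography}{99}
\small
\bibitem{gleich} D.~F. Gleich and L.-H. Lim, ``Rank aggregation via nuclear norm minimization,'' {\em KDD}, 2011.
\bibitem{yang} D.~Yang and M.~B. Wakin, ``Modeling and recovering non-transitive pairwise comparison matrices,'' {\em SampTA}, 2015.
\bibitem{blade} S.~Chen and T.~Joachims, ``Modeling intransitivity in matchup and comparison data,'' {\em WSDM}, 2016.
\bibitem{skewfactor} A.~Bykhovskaya, T.~Espana, and J.~Fan, ``Skew-symmetric factor models,'' arXiv:2611.28301, 2026.
\bibitem{liwakin} S.~Li and M.~B. Wakin, ``Recovery guarantees for time-varying pairwise comparison matrices with non-transitivity,'' arXiv:2106.09151, 2021.
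\bibitem{xu} L.~Xu and M.~A. Davenport, ``Dynamic matrix recovery from incomplete observations under an exact low-rank constraint,'' {\em NIPS}, 2016.
\bibitem{dmr} Z.~Chen, Y.~Yang, and F.~Yao, ``Dynamic matrix recovery,'' arXiv:2305.10524, 2023.
\bibitem{zanetti} L.~Zanetti, ``Matrix concentration inequalities for time-inhomogeneous Markov chains,'' arXiv:2605.24445, 2026.
\bibitem{cai} J.-F. Cai, X.~Lu, and J.~You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048, 2026.
\bibitem{ks} A.~Krishnamurthy and A.~Singh, ``Low-rank matrix and tensor completion via adaptive sampling,'' {\em NIPS}, 2013.
\bibitem{balcan} M.-F. Balcan and H.~Zhang, ``Noise-tolerant life-long matrix completion via adaptive sampling,'' {\em NIPS}, 2016.
\bibitem{anylowrank} Y.~Chen, S.~Bhojanapalli, S.~Sanghavi, and R.~Ward, ``Completing any low-rank matrix, provably,'' {\em J. Mach. Learn. Res.}, vol.~16, 2015.
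\bibitem{musco} C.~Musco and D.~P. Woodruff, ``Sublinear time low-rank approximation of positive semidefinite matrices,'' {\em FOCS}, 2017.
\bibitem{bakshi} A.~Bakshi, N.~Chepurko, and D.~P. Woodruff, ``Robust and sample optimal algorithms for PSD low rank approximation,'' {\em FOCS}, 2020.
\bibitem{park} T.~Park and Y.~Nakatsukasa, ``Low-rank approximation of parameter-dependent matrices via CUR decomposition,'' {\em SIAM J. Sci. Comput.}, 2025.
\bibitem{bei} X.~Bei, S.~Chen, J.~Guan, Y.~Qiao, and X.~Sun, ``From independent sets and vertex colorings to isotropic spaces and isotropic decompositions,'' arXiv:1904.03950, 2019.
\bibitem{bss} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' {\em SIAM J. Comput.}, vol.~41, 2012.
\bibitem{bdm} C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail, ``Near-optimal column-based matrix reconstruction,'' {\em SIAM J. Comput.}, vol.~43, 2014.
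\bibitem{chenprice} X.~Chen and E.~Price, ``Active regression via linear-sample sparsification,'' {\em COLT}, 2019.
\bibitem{chkifa} A.~Chkifa and M.~Dolbeault, ``Randomized least-squares with minimal oversampling and interpolation in general spaces,'' {\em SIAM J. Numer. Anal.}, vol.~62, 2024.
\bibitem{gurvits} L.~Gurvits, ``Classical complexity and quantum entanglement,'' {\em J. Comput. Syst. Sci.}, vol.~69, 2004.
\bibitem{helton} J.~W. Helton, R.~Rashidi Far, and R.~Speicher, ``Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints,'' {\em Int. Math. Res. Not.}, 2007.
\bibitem{mohan} K.~Mohan and M.~Fazel, ``Iterative reweighted algorithms for matrix rank minimization,'' {\em J. Mach. Learn. Res.}, vol.~13, 2012.
\bibitem{liberty} E.~Liberty, ``Simple and deterministic matrix sketching,'' {\em KDD}, 2013.
\bibitem{warmuth} M.~K. Warmuth and D.~Kuzmin, ``Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension,'' {\em J. Mach. Learn. Res.}, vol.~9, 2008.
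\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first prove Lemma~\ref{lem:anchor} and bound the moments of a design. We then compare the error in one round with the benchmark, and we control the difference over time by three log-determinant potentials.

\subsection{The designs}

We use the barrier estimates of Batson, Spielman and Srivastava, specialized to our parameters.

\begin{Lemma}[{\cite[Lemmas 3.3, 3.4 and the proof of Lemma 3.5]{bss}}]\label{lem:bss}
Let $\sum_i\bv_i\bv_i^\top=\I$, let $\A$ be symmetric, and let $s>0$.
\begin{enumerate}
\item[(i)] Suppose $\A\succ l\I$ and $\tr(\A-l\I)^{-1}\le\frac12$. Put $\J=(\A-(l+1)\I)^{-1}$ and
\[
L_i=\frac{\bv_i^\top\J^2\bv_i}{\tr\J-\tr(\A-l\I)^{-1}}-\bv_i^\top\J\bv_i .
\]
Then $\sum_iL_i\ge\frac12$. If $1/s\le L_i$, the hypotheses hold again for $\A+s\bv_i\bv_i^\top$ and $l+1$.
\item[(ii)] Suppose $\A\prec u\I$ and $\tr(u\I-\A)^{-1}\le\frac18$. Put $\J=((u+8)\I-\A)^{-1}$ and
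\[
U_i=\frac{\bv_i^\top\J^2\bv_i}{\tr(u\I-\A)^{-1}-\tr\J}+\bv_i^\top\J\bv_i .
\]
Then $\sum_iU_i\le\frac14$. If $1/s\ge U_i$, the hypotheses hold again for $\A+s\bv_i\bv_i^\top$ and $u+8$.
\end{enumerate}
\end{Lemma}

\noindent{\em Proof of Lemma~\ref{lem:anchor}.}
If $k=0$, take $\G=0$. Otherwise write $\bPi=\U\U^\top$ with $\U^\top\U=\I$. Start from weights $\w=0\in\RR^N$, $l=-2k$ and $u=8N$. Apply (i) to $\U^\top\diag(\w)\U$ with the rows of $\U$ as the vectors, and apply (ii) to $\diag(\w)$ with the vectors $\e_i$.

All $U_i$ are positive, and the indices with $L_i\ge U_i$ satisfy $\sum L_i\ge\frac12-\frac14=\frac14$. Choose one of them with probability proportional to $L_i$ and add $1/L_i$ to $w_i$. Both hypotheses are preserved, and each weight grows by at most $4$ in conditional expectation. After $m$ steps, each costing $O(Nk^2)$ operations, $\D=\diag(\w)$ satisfies
\[
\U^\top\D\U\succeq(m-2k)\I\succeq\tfrac m2\I,\qquad \D\preceq(8N+8m)\I\preceq16N\I,\qquad \EE\D\preceq4m\I .
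\]
Let $\G=\U(\U^\top\D\U)^{-1}\U^\top\D$. The two identities and the bound on the number of columns are immediate. Since $\|(\U^\top\D\U)^{-1}\U^\top\D^{1/2}\|^2\le2/m$, we have $\G^\top\G\preceq\frac2m\D$, which gives both inequalities. \hfill$\square$

\begin{Lemma}\label{lem:design}
Let $d=\tr(\I-\W)$. A design drawn from $\W$ satisfies
\begin{align}
\EE(\I-\K)^\top(\I-\K)&\preceq\Big(1+\frac{18d}{m}\Big)\W, & \EE\|\K\|_F^2&\le\frac{19Nd}{m},\label{eq:K}\\
\W\preceq\EE\F&\preceq9\W, & \EE\F^2&\preceq\frac{459N}{m}\W.\label{eq:F}
\end{align}
\end{Lemma}

\noindent{\em Proof.}
Condition first on $\theta$, and put $\bP=\I-\bPi$. Lemma~\ref{lem:anchor} gives $\R=\bP-\G\bP$ and $\bP\R=\bP$, so $\R^\top\R=\bP+\bP\G^\top\G\bP$. Since $\rank\G\le k\le m/4$, it follows that
\begin{equation}
\bP\preceq\R^\top\R,\qquad \EE\,\R^\top\R\preceq9\bP,\qquad \|\R\|^2\le33N/m,\qquad \|\R\|_F^2\le9N .
\label{eq:R}
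\end{equation}
Every $\pi_i$ is positive, because $\Pi_{ii}=0$ implies $\R_{i:}=\e_i^\top$. Given $\G$, we therefore have $\EE\bOm=\I$ and
\[
\EE(\bOm-\I)\bPi(\bOm-\I)=\frac1m\Big(\sum_i\frac{\Pi_{ii}}{\pi_i}\e_i\e_i^\top-\bPi\Big)\preceq\frac{2k}{m}\I .
\]
Now $\K=\bPi+\bPi(\bOm-\I)\R$ and $\I-\K=\bP-\bPi(\bOm-\I)\R$. Together with~\eqref{eq:R}, this shows that, given $\theta$,
\[
\EE(\I-\K)^\top(\I-\K)\preceq\Big(1+\frac{18k}{m}\Big)\bP,\qquad \EE\|\K\|_F^2\le k+\frac{18kN}{m}\le\frac{19kN}{m}.
\]
Given $\G$, the matrix $\F$ is an average of $m$ independent terms with mean $\R^\top\R$. Hence
\[
\EE\F^2\preceq(\R^\top\R)^2+\frac1m\sum_i\frac{\|\R_{i:}\|_2^2}{\pi_i}\R_{i:}^\top\R_{i:}
\preceq\Big(\|\R\|^2+\frac{2\|\R\|_F^2}{m}\Big)\R^\top\R\preceq\frac{51N}{m}\R^\top\R .
\]
Finally, average over $\G$ and $\theta$. We have $\EE\bP=\W$ and $\EE k=d$. On an eigenvector of $\W$ with eigenvalue $w$, the matrix $\EE[k\bP]$ acts as $\int_0^wk(\theta)\,d\theta$. This is at most $wd$ because $k$ is non-decreasing in $\theta$. Thus $\EE[k\bP]\preceq d\W$, and all the claims follow. \hfill$\square$

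\subsection{One round}

Let $c_0\le1/4000$ and $C_0=8/c_0$. From here on, the constants $C$ and $C_1$ do not depend on $c_0$, which is fixed at the end. By~\eqref{eq:param} and the assumption on $M$,
\begin{equation}
\frac{M}{8N}\le m\le N,\qquad \frac{m}{8000}\le\ell\le\frac{m}{4000},\qquad \frac rm\le c_0\varepsilon,\qquad \frac{\eta Nb^2}{m}\le c_0\varepsilon,\qquad \eta\sigma^2N^2\le c_0r .
\label{eq:small}
\end{equation}
Fix a round and drop its index. Let $\EE_t$ denote expectation given the earlier rounds and $\X=\X^t$. Define
\[
\B=\W^{1/2}\X\W^{1/2},\qquad \D=\I-\W,\qquad \Qt=\W^{1/2}\Q(\Q^\top\W\Q)^{-1/2},\qquad \Ht=\W^{1/2}\bH\W^{1/2}.
\]
The matrix $\B$ is skew-symmetric, and $\Qt$ has orthonormal columns. We use the scalars
\begin{gather*}
\beta=\|\B\|_F^2,\qquad \alpha=\|\Qt^\top\B\|_F^2,\qquad \delta=\|\D^{1/2}\B\|_F^2,\qquad d=\tr\D\le\ell,\\
g=\beta+\sigma^2N^2,\qquad \xi=c_0\varepsilon\beta+\frac rm\sigma^2N^2 .
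\end{gather*}
Errors of size $C\xi$ per round will be affordable. By~\eqref{eq:small}, $rg/\ell\le C\xi$.

\medskip\noindent
{\bf (1) Bounding the estimation error.} Let $\Z,\Z'$ contain the noise in $\Y,\Y'$, with zeros in unmeasured positions. Taking the skew-symmetric part cannot increase the error, and before that step the error is
\[
(\I-\K)\X(\I-\K')^\top-\K\Z-(\I-\K)\Z'{\K'}^\top .
\]
The three terms are orthogonal in expectation. By independence of the designs and~\eqref{eq:K}, the first has mean square at most $(1+18d/m)^2\beta\le(1+54d/m)\beta$. Since $\EE_t\|\I-\K\|_F^2\le2N$, the other two contribute at most $3\sigma^2N\cdot19Nd/m$. Therefore
\begin{equation}
\EE_t\|\Xh-\X\|_F^2\le\beta+\frac{57}{m}\,gd .
\label{eq:pred}
\end{equation}

\noindent
{\bf (2) Comparing with the benchmark.} We claim that
\begin{equation}
\beta+\tfrac13\delta\le\dist(\X,\Q)^2+4\alpha .
\label{eq:compare}
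\end{equation}
The surplus $\delta/3$ will pay for the last term of~\eqref{eq:pred}. This is what gives the factor $1+\varepsilon$ with only $r/\varepsilon$ reference items.

Write $\X=\bS\Q^\top-\Q\bS^\top+\E$ with $\|\E\|_F=\dist(\X,\Q)$, and put $\Et=\W^{1/2}\E\W^{1/2}$. The eigenvalues of $\W$ satisfy $1/(w_iw_j)\ge1/w_i\ge1+(1-w_i)$. Working in an eigenbasis of $\W$, we get
\[
\|\E\|_F^2\ge\|\Et\|_F^2+\|\D^{1/2}\Et\|_F^2 .
\]
The map $\TT\A=\A-(\I-\Qt\Qt^\top)\A(\I-\Qt\Qt^\top)$ is an orthogonal projection on matrices, and it fixes $\B-\Et$. Hence
\[
\B=\Et-\TT\Et+\TT\B,\qquad \|\Et\|_F^2=\|\TT\Et\|_F^2+\beta-\|\TT\B\|_F^2 .
\]
Using $\D\preceq\I$, we obtain
\[
\tfrac13\delta\le\|\D^{1/2}\Et\|_F^2+\|\TT\Et\|_F^2+\|\TT\B\|_F^2\le\|\E\|_F^2-\beta+2\|\TT\B\|_F^2 .
\]
By skew-symmetry, $\|\TT\B\|_F^2\le\|\Qt^\top\B\|_F^2+\|\B\Qt\|_F^2=2\alpha$. This proves~\eqref{eq:compare}.

\medskip\noindent
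{\bf (3) Bounding the moments of the update.} In this step write $\F,\Z$ for $\F',\Z'$, so that $\bH=\eta(\X+\Z)\F(\X+\Z)^\top$. Given the designs, the cross terms have mean zero and $0\preceq\EE\,\Z\F\Z^\top\preceq\sigma^2\tr(\F)\I$. Thus~\eqref{eq:F} gives
\begin{equation}
\eta\B\B^\top\preceq\EE_t\Ht\preceq9\eta\left(\B\B^\top+\sigma^2N\I\right).
\label{eq:H1}
\end{equation}
In the same way, $\EE_t\bH\preceq9\eta(\X\X^\top+\sigma^2N\I)$. Splitting the columns of $\X$ into groups of at most $m$ shows $\|\X\|^2\le2Nb^2/m$. By~\eqref{eq:small}, $\EE_t\bH\preceq27c_0\I\preceq\I$. Since $\V\succeq\I$ and $\gamma\ge0$, we have $\W_{t+1}^{-1}\preceq\V$, and so
\begin{equation}
\EE\,\W_t^{-1}\preceq t\I\qquad\text{for all }t .
\label{eq:growth}
\end{equation}
In particular, the potentials used below are integrable.

For the second moment, put $\Xt=\W^{1/2}\X$. As $\F$ is supported on at most $2m\le M/N$ indices,
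\[
\|\Ht\|_F\le\eta\left(b\|\Xt\F\|_F+2\|\Xt\F\Z^\top\|_F+\|\Z\F\Z^\top\|_F\right).
\]
Given the designs, \eqref{eq:noise} implies $\EE\|\Xt\F\Z^\top\|_F^2\le\sigma^2N\|\Xt\F\|_F^2$ and
\[
\EE\|\Z\F\Z^\top\|_F^2\le\sigma^4\left[N(N-1)\tr\F^2+N\big((\tr\F)^2+2\tr\F^2\big)\right]\le3\sigma^4N^2\tr\F^2 .
\]
By~\eqref{eq:F}, $\EE_t\|\Xt\F\|_F^2\le CN\beta/m$ and $\EE_t\tr\F^2\le CN^2/m$. With~\eqref{eq:small}, this gives
\begin{equation}
\EE_t\|\Ht\|_F^2\le C\eta^2\frac Nm\left[(b^2+\sigma^2N)\beta+\sigma^4N^3\right]\le C\eta\xi .
\label{eq:H2}
\end{equation}
Finally, $\ell\gamma_0=\tr\Ht+\eta\sigma^2N^2$, and $(\tr\Ht)^2\le m\|\Ht\|_F^2$ because $\rank\Ht\le m$. So \eqref{eq:small}, \eqref{eq:H1} and~\eqref{eq:H2} yield
\begin{equation}
\eta g\le\ell\,\EE_t\gamma_0\le10\eta g,\qquad \ell\,\EE_t\gamma_0^2\le C\eta\xi .
\label{eq:gamma}
\end{equation}

\subsection{Summing over the rounds}

For a quantity $f$ defined in each round, write $\langle f\rangle=\sum_{t=1}^T\EE f_t$. We will use
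\begin{equation}
\V^{-1}=\W^{1/2}(\I+\Ht)^{-1}\W^{1/2},\qquad \I-(\I+\Ht)^{-1}\succeq\Ht-\Ht^2,\qquad \log\det(\I+\Ht)\le\tr\Ht .
\label{eq:basic}
\end{equation}

\noindent
{\bf (4) Bounding the total forgetting.} The potential $-\log\det\W$ is non-negative and starts at zero. Replacing $\W$ by $\V^{-1}$ raises it by at most $\tr\Ht\le\ell\gamma_0$. The forgetting step lowers it by
\[
\sum_i\min\{\gamma,\log\lambda_i(\V)\}\ge\ell\log\lambda_{\ell+1}(\V)=\ell(\gamma-\gamma_0).
\]
Hence $\langle\gamma\rangle\le2\langle\gamma_0\rangle$. By~\eqref{eq:gamma},
\begin{equation}
r\langle\gamma\rangle\le20\eta\,\frac r\ell\langle g\rangle\le C\eta\langle\xi\rangle .
\label{eq:forget}
\end{equation}

\noindent
{\bf (5) Bounding $\langle\alpha\rangle$.} Let $\Phi_\Q(\W)=-\log\det(\Q^\top\W\Q)$, which depends on $\Q$ only through its column space. By~\eqref{eq:basic} and the inequality $-\log x\ge1-x$,
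\[
\Phi_\Q(\V^{-1})-\Phi_\Q(\W)=-\log\det\big(\Qt^\top(\I+\Ht)^{-1}\Qt\big)\ge\tr(\Qt^\top\Ht\Qt)-\|\Ht\|_F^2 .
\]
Since $\W_{t+1}\preceq e^\gamma\V^{-1}$, forgetting lowers $\Phi_\Q$ by at most $r\gamma$. Using \eqref{eq:H1}, \eqref{eq:H2} and~\eqref{eq:forget},
\begin{align}
\eta\langle\alpha\rangle-C\eta\langle\xi\rangle&\le\sum_{t=1}^T\EE\left[\Phi_{\Q^t}(\W_{t+1})-\Phi_{\Q^t}(\W_t)\right]\notag\\
&=\EE\,\Phi_{\Q^T}(\W_{T+1})+\sum_{t=2}^T\EE\left[\Phi_{\Q^{t-1}}(\W_t)-\Phi_{\Q^t}(\W_t)\right].
\label{eq:tele}
\end{align}
To bound the right side, let $\Q=[\Q_0,\Q_1]$ be deterministic with orthonormal columns, where $\Q_1$ has $j$ columns. By the Schur complement formula, $\Phi_\Q(\W)-\Phi_{\Q_0}(\W)$ is the log-determinant of the lower right $j\times j$ block of $(\Q^\top\W\Q)^{-1}$. Since $\I\preceq(\Q^\top\W\Q)^{-1}\preceq\Q^\top\W^{-1}\Q$, it lies between $0$ and $\log\det(\Q_1^\top\W^{-1}\Q_1)$. For $\W=\W_t$, its expectation is at most $j\log t$ by~\eqref{eq:growth} and Jensen's inequality.

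Apply this with $\Q_0$ a basis of the intersection of the column spaces of $\Q^{t-1}$ and $\Q^t$. Then $j=\rank[\Q^{t-1},\Q^t]-r$, and the $t$-th term of the last sum in~\eqref{eq:tele} is at most $j\log t$. Taking $\Q_0$ empty bounds $\EE\,\Phi_{\Q^T}(\W_{T+1})$ by $r\log(1+T)$. Therefore
\begin{equation}
\langle\alpha\rangle\le\frac{q\log(1+T)}{\eta}+C\langle\xi\rangle .
\label{eq:alpha}
\end{equation}

\noindent
{\bf (6) Bounding $\langle gd\rangle$.} The potential $\Psi(\W)=-\log\det\W-\tr(\I-\W)$ is also non-negative and starts at zero. By~\eqref{eq:basic},
\[
\Psi(\V^{-1})-\Psi(\W)\le\tr\Ht-\tr\big(\W(\Ht-\Ht^2)\big)\le\tr(\D\Ht)+\|\Ht\|_F^2 .
\]
Let $\psi(x)=x-1+e^{-x}$ for $x\ge0$ and $\psi(x)=0$ for $x<0$. This function is convex and non-decreasing, and $\psi'$ is $1$-Lipschitz. Put $x_i=\log\lambda_i(\W^{-1})$ and $y_i=\log\lambda_i(\V)$, so that $y_i\ge x_i$ and $\sum_{i\le\ell}\psi'(x_i)=d$. Then
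\[
\Psi(\V^{-1})-\Psi(\W_{t+1})=\sum_{i=1}^N\left[\psi(y_i)-\psi(y_i-\gamma)\right]\ge\sum_{i=1}^{\ell}\left[\psi(x_i)-\psi(x_i-\gamma_0)\right]\ge\gamma_0d-\frac{\ell\gamma_0^2}{2}.
\]
Combining these inequalities with \eqref{eq:H1}, \eqref{eq:H2} and~\eqref{eq:gamma} gives
\[
\EE_t\Psi(\W_{t+1})-\Psi(\W_t)\le9\eta\left(\delta+\sigma^2Nd\right)-\frac{\eta gd}{\ell}+C\eta\xi\le9\eta\delta-\frac{\eta gd}{2\ell}+C\eta\xi ,
\]
where the last step uses $18\ell\le N$. Summing over $t$ shows $\langle gd\rangle\le18\ell\langle\delta\rangle+C\ell\langle\xi\rangle$. Since $57\cdot18/4000<1/3$,
\begin{equation}
\frac{57}{m}\langle gd\rangle\le\tfrac13\langle\delta\rangle+C\langle\xi\rangle .
\label{eq:gd}
\end{equation}

\noindent
{\bf (7) Conclusion.} By \eqref{eq:pred}, \eqref{eq:gd}, \eqref{eq:compare} and~\eqref{eq:alpha}, in that order,
\[
\max\{\Err_T,\langle\beta\rangle\}\le\langle\beta\rangle+\tfrac13\langle\delta\rangle+C\langle\xi\rangle\le\langle\dist(\X,\Q)^2\rangle+\frac{4q\log(1+T)}{\eta}+C_1\langle\xi\rangle .
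\]
Now fix $c_0=\min\{1/4000,\,1/(2C_1)\}$. Then $C_1\langle\xi\rangle\le\frac\varepsilon2\langle\beta\rangle+C_1r\sigma^2N^2T/m$. Since $\langle\beta\rangle$ is finite and $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, we conclude that
\[
\Err_T\le(1+\varepsilon)\left(\langle\dist(\X,\Q)^2\rangle+\frac{C_1r\sigma^2N^2T}{m}+\frac{4q\log(1+T)}{\eta}\right).
\]
Substituting~\eqref{eq:param} and $m\ge M/(8N)$ gives~\eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

An algorithm can add noise to its own observations, so we may take $\sigma=0$ except in (b).

For (a)--(c), reserve $\lfloor N/2\rfloor$ items, and form $r$ disjoint groups of $s=\lfloor N/(2r)\rfloor$ items from the rest. Let the columns of $\Q$ be the normalized indicators of the groups. A {\em cell} consists of the $s$ pairs between one reserved item and one group. The number of cells is $J=r\lfloor N/2\rfloor$, and
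\[
rN/3\le J\le rN/2,\qquad sJ^2\ge rN^3/36 .
\]
Our matrices vanish outside the cells and their transposes. Such a matrix has the form~\eqref{eq:model} if it is constant on each cell.

In each round, give the cells independent uniform signs $\omega_1,\dots,\omega_J$. Earlier rounds are independent of these signs, so we treat them as part of the algorithm's randomness. Let $\mu_j$ be the posterior mean of $\omega_j$ at the end of the round. Suppose that each answer, given the preceding ones, carries at most $\iota$ nats of information about the signs. Pinsker's inequality, the independence of the signs and the chain rule give the standard bound
\begin{equation}
\sum_j\EE\mu_j^2\le2\sum_jI(\omega_j;\text{data})\le2I(\omega_1,\dots,\omega_J;\text{data})\le2M\iota .
\label{eq:info}
\end{equation}

\noindent
{\bf Part (a).} Put the value $\omega_j$ on cell $j$. Since $M\le J/2$, at least half of the cells are never queried. Their signs remain uniform given the data.

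\medskip\noindent
{\bf Part (b).} We may assume $\sigma>0$. Put the value $\kappa\omega_j$ on cell $j$, where $\kappa^2=\sigma^2J/(2M)$. Then $\|\X^t\|^2\le N^2\kappa^2\le\sigma^2rN^3/M$. Here $\iota=\kappa^2/(2\sigma^2)$, so~\eqref{eq:info} gives $\sum_j\EE\mu_j^2\le J/2$. The expected error is at least
\[
2s\kappa^2\sum_j(1-\EE\mu_j^2)\ge sJ\kappa^2\ge\frac{\sigma^2rN^3}{72M}.
\]

\noindent
{\bf Part (c).} Given the signs, fill cell $j$ with independent $\pm1$ entries of mean $\kappa\omega_j$, where $\kappa^2=J/(4M)\le1/8$. The range of $M$ forces $s\ge2$, so the cells are not always constant, and
\[
0<\EE\dist(\X^t,\Q)^2\le2sJ(1-\kappa^2).
\]
A new entry has relative entropy at most $\kappa^2$ with respect to a fair sign, and a repeated entry carries no information. Thus~\eqref{eq:info} again gives $\sum_j\EE\mu_j^2\le J/2$. An unqueried entry of cell $j$ has posterior variance $1-\kappa^2\mu_j^2$, and at most $M$ entries are queried. The expected error is therefore at least
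\[
2\left[sJ\Big(1-\frac{\kappa^2}{2}\Big)-M\right]\ge2sJ(1-\kappa^2)+\frac{sJ\kappa^2}{2}\ge\Big(1+\frac{\kappa^2}{4}\Big)\EE\dist(\X^t,\Q)^2,
\]
where the first inequality uses $16M^2\le sJ^2$. Finally, $\kappa^2/4\ge rN/(48M)$.

\medskip\noindent
{\bf Part (d).} Let $h=\big\lfloor\binom N2/(2M)\big\rfloor$, so that $N^2/(16M)\le h\le N^2/(4M)$. Use $q$ phases of $h$ rounds, followed by zero matrices. In each phase, draw a uniform pair $i<j$ and a uniform sign, and let
\[
\X^t=\pm b\,(\e_i\e_j^\top-\e_j\e_i^\top).
\]
The single feature $\e_j$ fits the phase exactly, and any fixed subspace containing all $q$ of these features fits the whole sequence. If all answers in a phase were zero, the algorithm would query at most half of the pairs. So with probability at least $1/2$ it never queries the hidden pair during that phase. On this event its estimates are independent of the sign, and its expected error in each round is at least $2b^2$. Summing gives $\Err_T\ge qhb^2$.

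\medskip\noindent
{\bf Part (e).} Use the same matrices, but draw the pair once and redraw the sign in every round. The choice of pairs ignores earlier answers, so in each round the hidden pair is queried with probability at most $M/\binom N2$. When it is not queried, the estimate is independent of the current sign. \hfill$\square$

\section{Proofs of the Corollaries}
\label{app:cor}

{\bf Corollary~\ref{cor:minimax}.} The lower bound follows from Theorem~\ref{thm:lower}(b) and from (d) with $q=r$, which applies because $rN^2/(4M)\le N\le T$. For the upper bound, use Theorem~\ref{thm:main} with $\varepsilon=1$ and $q=r$. The term $\sigma^2N^2\log(1+T)$ is absorbed by the noise term, since $T/\log(1+T)\ge cN\ge cM/N$. \hfill$\square$

\medskip\noindent
{\bf Corollary~\ref{cor:both}.} Put $\bP^t=\I-\Q^t{\Q^t}^\top$. Since $\bP^t\X^t\bP^t=0$, we have
\[
\bP^s\X^t\bP^s=(\bP^s-\bP^t)\X^t\bP^s+\bP^t\X^t(\bP^s-\bP^t),
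\]
and so $\dist(\X^t,\Q^s)\le2b\|\bP^s-\bP^t\|_F$. Fix $\rho>0$. Let the benchmark start at $\Q^1$, keep its current value $\Q^s$ while $\|\bP^s-\bP^t\|_F\le\rho$, and otherwise switch to $\Q^t$. It switches at most $L/\rho$ times, so $q\le r(1+L/\rho)$. Theorem~\ref{thm:main} gives
\[
\Err_T\le8b^2\rho^2T+C\frac{\sigma^2rN^3}{M}T+C\tau(1+L/\rho).
\]
Choose $\rho^3=\tau L/(b^2T)$, or let $\rho\to0$ if $L=0$. \hfill$\square$

\medskip\noindent
{\bf Corollary~\ref{cor:slow}.} Divide time into blocks of $h$ rounds, and draw an independent uniform shift $u\in\{0,\dots,h-1\}$ for each block. Assign the pair $(i,j)$ to position $(i+j+u)\bmod h$ in the block. Let $\overline\X$ be the matrix whose $(i,j)$ entry is taken from the round assigned to that pair. It is skew-symmetric and has spectral norm at most $aN$. For every round $t$ in the same block or the next one,
\[
\EE\|\overline\X-\X^t\|_F^2=\frac1h\sum_{s\in\text{block}}\EE\|\X^s-\X^t\|_F^2\le2vh .
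\]
In particular, $\EE\dist(\overline\X,\Q)^2\le2vh$.

Run Algorithm~1 on the matrices $\overline\X$ with budget $Mh/2$, $\varepsilon=1$ and $b=aN$, measuring each requested pair in its assigned round. At most $Mh/(2N)$ rows and columns are requested in a block, and each needs at most $\lceil N/h\rceil\le2N/h$ comparisons per round. Thus no round uses more than $M$ comparisons. Report zero during the first block, and report the estimate of each block throughout the next. The claim follows from Theorem~\ref{thm:main} and the triangle inequality, since the last term of~\eqref{eq:main} is $o(T)$. \hfill$\square$

\end{document}
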